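# Instance-Optimal Private Domain Adaptation from a Public Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear and kernel regression when the labels come from a public source domain and the target domain supplies only $n$ private unlabeled points. Existing algorithms for this scenario privately minimize a discrepancy-based upper bound on the target loss, which can be arbitrarily loose. We compete instead with $R^*$, the minimax target error of a non-private learner that has the same source sample and knows the target distribution exactly.

Under Gaussian label noise, with bounded mean-square misspecification allowed, we give an efficient $(\varepsilon,\delta)$-differentially private algorithm with error $O(\log n)\,R^*+\widetilde O(1/(\varepsilon n))$. The guarantee holds for every source design and every target distribution, and the overhead depends on neither the dimension nor the source sample size.

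We also determine the additive price of privacy, up to logarithmic factors, in the neighboring cases. The rate $1/(\varepsilon n)$ is optimal. It becomes $(\varepsilon n)^{-2/3}$ if the predictor must be linear, or if the label model is arbitrary. It is a constant if the predictor must belong to the hypothesis set. In particular, no algorithm that fits a linear model to a privately reweighted source sample is optimal.

## 1 Introduction

A learner often has labels from one population and must predict on another, from which it sees only unlabeled inputs. When those inputs describe individuals, the predictor should be differentially private with respect to them. The basic question is how much accuracy on the target this requirement costs.

Bassily, Mohri and Suresh [BMS22] studied this scenario for linear regression. They designed private versions of discrepancy minimization [MMR09, CM14], which reweights the $m$ source points to match the second moments of the $n$ target points. Their two-stage algorithms have excess discrepancy $\widetilde O((\varepsilon n)^{-1/3})$ and $\widetilde O(m^{1/4}/\sqrt{\varepsilon n})$. Their single-stage algorithm finds an approximate stationary point of a learning bound. Later work treats labeled target data [BCMM23].

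These results concern the optimization of an upper bound, and they leave the basic question open. For example, suppose that in dimension one all source inputs equal $1/2$ and all target inputs equal $1$. Every reweighting then has constant discrepancy, although least squares has error $O(1/m)$.

Without privacy, the right benchmark is understood. Lei, Hu and Lee [LHL21] gave minimax linear estimators for a known target covariance. Pathak, Wainwright and Xiao [PWX23] and Liu, Zhang, Chen and Fang [LZCF25] characterized the minimax risk of each source-target pair up to constants. Wang [Wan23] used unlabeled target data to tune ridge regression. The minimax estimators, however, depend on the entire target covariance matrix, which cannot be released privately in high dimension.

We show that this benchmark can nevertheless be attained privately, up to a logarithmic factor and an additive term $\widetilde O(1/(\varepsilon n))$. To our knowledge, this is the first instance-wise optimality guarantee for private adaptation. The table gives the smallest $\tau$ for which the dimension-free guarantee "error at most $O(\log n)R^*+\tau$" is possible, up to logarithmic factors. We prove matching upper and lower bounds for each entry.

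| | output in the hypothesis set | linear output | arbitrary output |
|---|---|---|---|
| Gaussian label models | $1$ | $(\varepsilon n)^{-2/3}$ | $(\varepsilon n)^{-1}$ |
| arbitrary label models | $1$ | $(\varepsilon n)^{-2/3}$ | $(\varepsilon n)^{-2/3}$ |

The bottom right entry shows that the fast rate cannot come from a generic privatization of non-private adaptation methods.

Related phenomena are known in *supervised* private regression. Linear predictors of large norm allow dimension-free rates [JT14, SSTT21], and a large norm is necessary [CLRS25]. The exponent $2/3$ appears for linear predictors with smooth losses [ABGMU22]. In those settings the private points carry labels. Here they serve only to indicate which part of the noise in a public estimate should be discarded.

Our main algorithm draws on output perturbation [CMS11], geometrically decreasing noise [FKT20], and spectral filtering by repeated ridge regression [FMMS16]. Its key feature is that each step is a Huber regression whose threshold shrinks with the noise. All steps then have the same small privacy cost, and an energy identity bounds the total damage done by clipping.

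In Section 3, we relate the minimax risk to a semidefinite program and to the discrepancy. In Section 4, we present the fast-rate algorithm. In Section 5, we give a simpler algorithm for arbitrary label models. In Section 6, we state the lower bounds. All proofs are in the appendices.

## 2 Preliminaries

Inputs lie in the Euclidean unit ball $\mathbb B$ of $\mathbb R^d$, where $d$ is arbitrary. The hypothesis set is $\mathcal H=\{x\mapsto w\cdot x: w\in\mathbb B\}$. For inputs of norm $r$ and hypotheses of norm $\Lambda$, all additive terms are multiplied by $\Lambda^2r^2$. The letters $C$ and $c$ denote positive universal constants. Throughout, $n\ge2$, $1/n\le\varepsilon\le1$ and $0<\delta\le1/n$.

**Learning scenario:** The source inputs $x_1,\dots,x_m$ are fixed and form the rows of a matrix $X$. A *label model* is a set of pairs $(w,\nu)$, where $w\in\mathbb B$ and $\nu$ is a distribution of the public observation $y$. The learner knows the model but not the pair. It also receives a private sample $T=(z_1,\dots,z_n)$, drawn i.i.d. from an unknown distribution $\mathcal P$ on $\mathbb B$, independently of $y$. The error of a predictor $h$ is
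$$\mathrm{Err}(h)=\mathbb E_{z\sim\mathcal P}\,(h(z)-w\cdot z)^2 .$$
This is the excess squared loss when the target labels have conditional mean $w\cdot z$. The benchmark is
$$R^*(\mathcal P)=\inf_{y\mapsto h}\ \sup_{(w,\nu)}\ \mathbb E\,\mathrm{Err}(h).$$
The infimum ranges over all estimators, which may depend on $\mathcal P$ and return arbitrary functions. An algorithm is *$(A,\tau)$-accurate* if $\mathbb E\,\mathrm{Err}(h)\le A\,R^*(\mathcal P)+\tau$ for every $\mathcal P$ and every $(w,\nu)$ in the model.

**Gaussian label models:** These are the models
$$y=Xw+U\xi+\sigma g,\qquad \|w\|\le1,\quad\|\xi\|\le1,\quad g\sim\mathcal N(0,I_m),$$
where the matrix $U$ and the number $\sigma>0$ are known. The choice $U=0$ is covariate shift. The choice $U=\eta\sqrt m\,I$ allows arbitrary label deviations of mean square at most $\eta^2$. The choice $U=\eta X$ allows the source and target parameters to differ by $\eta$.

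We absorb $U$ by replacing $X$ with $[X\ U]$, $w$ with $(w,\xi)$, and each target point $z$ with $(z,0)$. When working in a Gaussian model, we may thus write
$$y=Xw+\sigma g,\qquad \|w\|^2\le2,\qquad |w\cdot z|\le1,$$
and every $w$ of norm at most one is admissible. We set $G=X^\top X/\sigma^2$.

**Matrix definitions:** We write $\Sigma=\mathbb E_{\mathcal P}\,zz^\top$, $\widehat\Sigma=\frac1n\sum_jz_jz_j^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. For weights $q$ in the simplex $\Delta_m$, the discrepancy is $\mathrm{dis}(\mathcal P,q)=4\|\Sigma-\sum_iq_ix_ix_i^\top\|_2$, computed with the original inputs [MMR09].

**Differential privacy:** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P[\mathcal A(y,T)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(y,T')\in O]+\delta$$
for every $y$, every event $O$, and all $T,T'$ that differ in one point. We use the following composition bound [BS16]. If each of $K$ adaptively chosen Gaussian mechanisms has $\ell_2$-sensitivity at most $\mu$ times its noise standard deviation, then their composition is $\big(K\mu^2/2+\mu\sqrt{2K\log(1/\delta)},\,\delta\big)$-differentially private.

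## 3 Background on minimax risk and discrepancy

For a Gaussian model, define
$$\rho(\Sigma)=\max\big\{\mathrm{Tr}(\Sigma\Omega):\ \Omega\succeq0,\ \mathrm{Tr}\,\Omega\le1,\ G^{1/2}\Omega G^{1/2}\preceq I\big\}. \tag{1}$$
A feasible $\Omega$ describes a perturbation of $w$ that respects the norm constraint and that the source labels cannot resolve. The following is a version of the lower bounds of [PWX23, LZCF25].

**Lemma 1.** *In every Gaussian model, $\rho(\Sigma)\le11R^*(\mathcal P)$.*

The minimax risk is never larger than a regularized discrepancy objective. Guarantees in terms of $R^*$ therefore imply discrepancy-based guarantees.

**Lemma 2.** *Consider the model $y_i=w\cdot x_i+\xi_i+\sigma g_i$ with $\max_i|\xi_i|\le\eta$ and $\eta,\sigma\ge0$. Then*
$$R^*(\mathcal P)\le\min_{q\in\Delta_m}\big\{\mathrm{dis}(\mathcal P,q)+8\sigma\|q\|_2\big\}+4\eta^2 .$$

We also need a standard dimension-free covariance bound.

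**Lemma 3.** *Let $0<\kappa\le1/2$ and $\alpha=C\log n/(\kappa n)$. With probability at least $1-1/n$,*
$$(1-\kappa)\Sigma-\alpha I\preceq\widehat\Sigma\preceq(1+\kappa)\Sigma+\alpha I .$$

Appendix A contains the three proofs.

## 4 Fast-rate private adaptation algorithm

### 4.1 The Huber step

Let $\mathrm{clip}_\gamma$ be the projection of $\mathbb R$ onto $[-\gamma,\gamma]$. Let $H_\gamma$ be the Huber function, defined by $H_\gamma(0)=0$ and $H_\gamma'=\mathrm{clip}_\gamma$. For an orthogonal projection $P$ and $N>0$, define
$$\mathrm{prox}(u)=\operatorname*{argmin}_{r\in\mathrm{range}(P)}\ \sum_{j=1}^nH_\gamma(r\cdot z_j)+\frac N2\|r-u\|^2 . \tag{2}$$
Informally, $\mathrm{prox}(u)$ is the part of $Pu$ that lies in directions of small target variance.

**Lemma 4.** *The vector $\mathrm{prox}(u)$ depends on $u$ only through $Pu$, and the following hold.*

1. *Replacing one target point moves $\mathrm{prox}(u)$ by at most $2\gamma/N$.*
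2. *If $r=N(nP\widehat\Sigma P+NI)^{-1}Pu$ satisfies $|r\cdot z_j|\le\gamma$ for all $j$, then $\mathrm{prox}(u)=r$.*
3. *For any vectors $b,v$, let $p=\mathrm{prox}(b+v)-\mathrm{prox}(v)$. Then*
$$\|b\|^2=\|b-p\|^2+\|p\|^2+2\Theta/N\quad\text{for some }\Theta\ge0.$$
*If $|\mathrm{prox}(v)\cdot z_j|\le\gamma/2$ for all $j$, then $\Theta\ge\sum_j\min\{|p\cdot z_j|,\gamma/2\}^2$.*

In Part 3, $b$ will be the signal and $v$ the noise. The step removes a part $p$ of the signal. The clipped effect of $p$ on the target points is paid for by a decrease in the norm of the signal, even when the noise has a much larger norm.

### 4.2 Algorithm and guarantees

Set
$$K=\lceil\log_4n\rceil,\qquad\beta=8\sqrt{\log(2n)},\qquad\gamma_l=2^{-l}\beta,\qquad N_0=\frac{32\beta\sqrt{K\log(1/\delta)}}{\varepsilon}.$$
For $0\le l<K$, let $P_l$ be the spectral projection of $G$ for the eigenvalues in $[1,4^{l+1})$. Let $P_K$ be the spectral projection for $[1,\infty)$. We write $\mathrm{prox}_l$ for the map (2) with $P=P_l$ and $\gamma=\gamma_l$.

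> **Algorithm 1: Private denoising of source least squares**
>
> 1. Set $N=N_0+3\max\{0,\ n\rho(\widehat\Sigma)+\mathrm{Lap}(2/\varepsilon)+(2/\varepsilon)\log n\}$.
> 2. Set $u^0=P_KG^{+}X^\top y/\sigma^2$, where $G^+$ is the pseudoinverse.
> 3. For $l=0,\dots,K-1$, draw $g^l\sim\mathcal N(0,I)$ and set
> $$u^{l+1}=u^l-\mathrm{prox}_l(u^l)+2^{-l-1}P_lg^l .$$
> 4. Return
> $$h(z)=\mathrm{clip}_1\Big(u^0\cdot z+\sum_{l<K}\mathrm{clip}_{2\gamma_l}\big((u^{l+1}-u^l)\cdot z\big)\Big).$$

At round $l$, the noise still to be processed has standard deviation about $2^{-l}$ in each direction. The Huber step removes most of it from the directions of small target variance. It costs little privacy because its threshold is only slightly above the noise level.

Small thresholds eventually destroy some of the signal, so the last iterate $u^K$ may be a poor predictor. The clipping in Step 4 repairs this. Each target point keeps roughly the prediction it had when the thresholds first became too small for it.

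**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private. In every Gaussian label model and for every target distribution $\mathcal P$,*
$$\mathbb E\,\mathrm{Err}(h)\le C\log n\left(R^*(\mathcal P)+\frac{\log n\,\sqrt{\log(1/\delta)}}{\varepsilon n}\right).$$

Lemma 4 and Theorem 1 are proved in Appendix B. The theorem requires no density-ratio bound, eigenvalue decay or alignment between the two domains.

The algorithm computes one eigendecomposition, solves the semidefinite program (1), and solves $K$ strongly convex problems. We disregard numerical precision. The computations take place in the span of the data, and the iterates lie in the span of the source rows. The algorithm therefore applies to kernels as well.

## 5 Private adaptation for arbitrary label models

For a general model, we average non-private minimax estimators over disjoint blocks of $T$ and add Gaussian noise. This combines subsample-and-aggregate [NRS07] with the observation that isotropic noise has a dimension-free effect on predictions [JT14].

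**Theorem 2.** *For every label model and every $\kappa\in(0,1]$, there is an $(\varepsilon,\delta)$-differentially private algorithm that returns a linear predictor $h$ and satisfies, for every $\mathcal P$,*
$$\mathbb E\,\mathrm{Err}(h)\le(1+\kappa)R^*(\mathcal P)+C\left(\frac{\log n\,\sqrt{\log(1/\delta)}}{\kappa\,\varepsilon n}\right)^{2/3}.$$

See Appendix C for the proof. With Lemma 2, the two theorems give bounds in the terms used by [BMS22].

**Corollary 1.** *In the model of Lemma 2, let $D^*=\min_q\{\mathrm{dis}(\mathcal P,q)+8\sigma\|q\|_2\}+4\eta^2$. For each fixed $\kappa$, a private algorithm attains expected error $(1+\kappa)D^*+\widetilde O((\varepsilon n)^{-2/3})$. If $\eta=0$ and $\sigma>0$, Algorithm 1 attains $O(\log n)D^*+\widetilde O(1/(\varepsilon n))$.*

## 6 Lower bounds

**Theorem 3.** *Let $A\ge1$. For each item below there is a label model, depending on $A$, $n$ and $\varepsilon$, in which every $(\varepsilon,\delta)$-differentially private $(A,\tau)$-accurate algorithm of the stated kind obeys the stated bound. The models in items 1–3 are Gaussian with $U=0$.*

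1. *Arbitrary outputs: $\tau\ge c/(A\varepsilon n)$.*
2. *Linear outputs of any norm: $\tau\ge c(\varepsilon n)^{-2/3}$, provided that $A\le c(\varepsilon n)^{2/3}$.*
3. *Outputs in $\mathcal H$: $\tau\ge c$.*
4. *Arbitrary outputs, in a non-Gaussian model: $\tau\ge cA^{-6}(\varepsilon n)^{-2/3}$.*

The proof, in Appendix D, uses the fingerprinting and score-attack method [BUV14, DSSUV15, CWZ23] for items 2–4.

Item 3 applies to every algorithm that ends with a minimization over $\mathcal H$, including those of [BMS22]. It is matched by the zero predictor. Item 2 applies to weighted ridge regression, however the weights and the regularization are chosen. Together with Theorems 1 and 2, these bounds establish the table in Section 1.

## 7 Conclusion

For regression with Gaussian label noise, a private unlabeled sample is as useful as exact knowledge of the target distribution, up to a factor $O(\log n)$ and an additive $\widetilde O(1/(\varepsilon n))$. Reaching this rate requires a nonlinear predictor and some structure in the label model.

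We do not know whether the factor $\log n$ can be replaced by a constant at the fast rate. We also leave open the exact exponent for the model of Lemma 2 when both $\eta$ and $\sigma$ are positive.

## Appendix A. Minimax risk and discrepancy

**Proof of Lemma 1.** We use the van Trees argument [GL95]. Write a feasible $\Omega$ as $LL^\top$, where $L$ has orthogonal columns. Then $L^\top GL\preceq I$. Let $w=L\theta$, where the coordinates of $\theta$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. We have $\|w\|^2\le\mathrm{Tr}\,\Omega\le1$.

Let $\psi$ be the gradient in $\theta$ of the joint log-density of $(\theta,y)$. Then $\mathbb E\psi\psi^\top=\pi^2I+L^\top GL\preceq11I$. Take any estimator $h$, which we may assume bounded by clipping. Fix $z$ and put $b=L^\top z$. Integration by parts gives
$$\mathbb E[(h(z)-b\cdot\theta)(b\cdot\psi)]=\|b\|^2.$$
By Cauchy–Schwarz, $\mathbb E(h(z)-w\cdot z)^2\ge\|b\|^2/11=z^\top\Omega z/11$. Now average over $z\sim\mathcal P$ and maximize over $\Omega$. ∎

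**Proof of Lemma 2.** Let $\widehat w$ minimize the $q$-weighted squared loss over $\mathbb B$. Put $e=\widehat w-w$ and $M=\sum_iq_ix_ix_i^\top$. Comparing the losses of $\widehat w$ and $w$, and using $\|e\|\le2$, gives
$$\|e\|_M^2\le2\sum_iq_i(\xi_i+\sigma g_i)\,e\cdot x_i\le\tfrac12\|e\|_M^2+2\eta^2+4\sigma\Big\|\sum_iq_ig_ix_i\Big\| .$$
The last norm has expectation at most $\|q\|_2$. Finally, $\|e\|_\Sigma^2\le\|e\|_M^2+\mathrm{dis}(\mathcal P,q)$. ∎

**Proof of Lemma 3.** We use the intrinsic-dimension Bernstein inequality [Tro15, Theorem 7.7.1]. Let $Y_j$ be independent centered symmetric matrices with $\|Y_j\|_2\le L$ and $\sum_j\mathbb EY_j^2\preceq V$, and let $v=\|V\|_2$. For $t\ge\sqrt v+L/3$, the inequality gives
$$\mathbb P\Big[\Big\|\sum_jY_j\Big\|_2\ge t\Big]\le\frac{8\,\mathrm{Tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$
Set $\lambda=\alpha/\kappa$, $W=(\Sigma+\lambda I)^{-1/2}$ and $Y_j=W(z_jz_j^\top-\Sigma)W$. We may take $L=1/\lambda$ and $V=(n/\lambda)(W\Sigma W+ee^\top)$ for any unit vector $e$. Then $n/\lambda\le v\le2n/\lambda$ and $\mathrm{Tr}V/v\le1+1/\lambda$.

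With $t=\kappa n$, the probability is at most $8(1+1/\lambda)e^{-\kappa^2n\lambda/5}$, which is at most $1/n$ for large $C$. On the complementary event, $\pm(\widehat\Sigma-\Sigma)\preceq\kappa(\Sigma+\lambda I)$. ∎

## Appendix B. Guarantees of Algorithm 1

### B.1 Proof of Lemma 4

The vector $r=\mathrm{prox}(u)$ is the unique solution in $\mathrm{range}(P)$ of
$$\sum_j\mathrm{clip}_\gamma(r\cdot z_j)\,Pz_j=N(Pu-r). \tag{3}$$
This gives the first assertion and Part 2. For Part 1, the two objectives are $N$-strongly convex and their difference is $2\gamma$-Lipschitz.

For Part 3, put $e_j=\mathrm{prox}(v)\cdot z_j$ and $s_j=p\cdot z_j$. Subtract (3) for $v$ from (3) for $b+v$, and take the inner product with $p\in\mathrm{range}(P)$. We obtain
$$\Theta:=\sum_j\big[\mathrm{clip}_\gamma(e_j+s_j)-\mathrm{clip}_\gamma(e_j)\big]s_j=N\,(b-p)\cdot p ,$$
which is the claimed identity. Each summand is nonnegative. If $|e_j|\le\gamma/2$, the $j$th summand is at least $\min\{|s_j|,\gamma/2\}\,|s_j|$. ∎

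### B.2 Privacy

The quantity $n\rho(\widehat\Sigma)$ is a maximum of sums $\sum_jz_j^\top\Omega z_j$ whose terms lie in $[0,1]$. It therefore has sensitivity one, and Step 1 is $(\varepsilon/2,0)$-differentially private.

Fix $N\ge N_0$ and $u^l$. By Lemma 4, round $l$ has sensitivity $2\gamma_l/N$, and its noise has standard deviation $2^{-l-1}$ on $\mathrm{range}(P_l)$. Their ratio is at most
$$\mu=\frac{4\beta}{N_0}=\frac{\varepsilon}{8\sqrt{K\log(1/\delta)}}.$$
So Step 3 is $(\varepsilon/2,\delta)$-differentially private. Steps 2 and 4 do not access $T$.

### B.3 Accuracy on the sample

Fix $T$ and write $\widehat\rho=\rho(\widehat\Sigma)$. With probability at least $1-1/n$, we have $N>3n\widehat\rho$. Condition on such a value of $N$. Expectations in this subsection are over the source noise and the vectors $g^l$.

For $l<K$, let $S_l=nP_l\widehat\Sigma P_l$. Let $\Pi_l$ be the spectral projection of $S_l$ for the eigenvalues at least $N/3$. Define
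$$L_l=P_l-\Pi_l,\qquad R_l=N(S_l+NI)^{-1}L_l,\qquad M_l=L_l-R_l .$$
Then $\|R_l\|_2\le1$. Also $\|M_l\|_2\le1/4$, since $M_l=S_l(S_l+NI)^{-1}L_l$.

**Step 1: there are few directions of large target variance.** We claim that
$$\sum_{l<K}4^{-l}\,\mathrm{Tr}\,\Pi_l\le6,\qquad\sum_{l<K}4^{-l}\,\mathrm{Tr}(\widehat\Sigma\Pi_l)\le6\widehat\rho . \tag{4}$$
Let $\Omega=\frac16\sum_{l<K}4^{-l}\Pi_l$. Since $\Pi_l\preceq P_l$,
$$G^{1/2}\Omega G^{1/2}\preceq\tfrac16\sum_{l<K}4^{-l}GP_l\preceq I .$$
The last inequality holds because an eigenvalue of $G$ in $[4^k,4^{k+1})$ contributes at most $\frac16\,4^{k+1}\sum_{l\ge k}4^{-l}=\frac89$.

Moreover, $\mathrm{Tr}(\widehat\Sigma\Omega)\ge\frac N{3n}\mathrm{Tr}\,\Omega$. If $\mathrm{Tr}\,\Omega>1$, then $\Omega/\mathrm{Tr}\,\Omega$ would be feasible in (1), with value at least $N/(3n)>\widehat\rho$. This is impossible. Hence $\Omega$ itself is feasible, which proves (4).

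**Step 2: separating signal and noise.** We have $u^0=P_Kw+\zeta$ with $\zeta\sim\mathcal N(0,P_KG^+)$. Define
$$\chi^0=P_0\zeta,\qquad\chi^l=(P_l-P_{l-1})\zeta+2^{-l}P_{l-1}g^{l-1}\quad(1\le l\le K).$$
These are independent centered Gaussian vectors, and $\mathrm{Cov}(\chi^l)\preceq4^{-l}I$. Define the noise process by
$$J^0=\chi^0,\qquad J^{l+1}=M_lJ^l+\chi^{l+1}.$$
By induction, $J^l\in\mathrm{range}(P_l)$ and $\mathrm{Cov}(J^l)\preceq\frac43\,4^{-l}I$. Define the signal process by $a^0=P_Kw$ and
$$t^l=\Pi_lJ^l,\qquad p^l=\mathrm{prox}_l(a^l+t^l+L_lJ^l)-\mathrm{prox}_l(L_lJ^l),\qquad a^{l+1}=a^l+t^l-p^l .$$

Let $\mathcal E$ be the event that, for all $j\le n$ and $l<K$, each of
$$z_j\cdot J^l,\qquad z_j\cdot R_lJ^l,\qquad z_j\cdot(P_K-P_l)\zeta,\qquad2^{-l-1}z_j\cdot P_lg^l$$
has absolute value at most $\gamma_l/2$. Each is a centered Gaussian of variance at most $\frac43\,4^{-l}$. Hence $\mathbb P[\mathcal E^c]\le8nKe^{-3\beta^2/32}\le1/n$.

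On $\mathcal E$, Part 2 of Lemma 4 gives $\mathrm{prox}_l(L_lJ^l)=R_lJ^l$. We claim that, on $\mathcal E$,
$$u^l=a^l+J^l+(P_K-P_l)\zeta\quad(l\le K),\qquad\mathrm{prox}_l(u^l)=p^l+R_lJ^l\quad(l<K). \tag{5}$$
The first identity holds for $l=0$. At any $l<K$ it implies the second, because $P_l(P_K-P_l)=0$ and $J^l=t^l+L_lJ^l$. Substituting both into the update gives
$$u^{l+1}=a^{l+1}+M_lJ^l+\chi^{l+1}+(P_K-P_{l+1})\zeta,$$
which is the first identity for $l+1$.

**Step 3: the energy bound.** This step does not condition on $\mathcal E$. Let $\Theta_l$ be the quantity in Part 3 of Lemma 4 for $b=a^l+t^l$ and $v=L_lJ^l$. Summing the identities over $l<K$ gives
$$\sum_l\Big(\|p^l\|^2+\frac{2\Theta_l}N\Big)\le\|a^0\|^2+\sum_l\|t^l\|^2+2\sum_la^l\cdot t^l . \tag{6}$$
Put $d_l^2=4^{-l}\mathrm{Tr}\,\Pi_l$. By (4), $\sum_ld_l^2\le6$ and $\sum_l\mathbb E\|t^l\|^2\le8$.

To bound the cross terms, expand $t^l=\sum_{k\le l}t^{l,k}$, where $t^{l,k}=\Pi_lM_{l-1}\cdots M_k\chi^k$ and the product is empty for $k=l$. Then
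$$\mathbb E\|t^{l,k}\|^2\le16^{k-l}\,4^{-k}\,\mathrm{Tr}\,\Pi_l=4^{k-l}d_l^2 .$$
The vector $a^k$ is a function of $\chi^0,\dots,\chi^{k-1}$, so $\mathbb E[a^k\cdot t^{l,k}]=0$. With $f_i=(\mathbb E\|a^{i+1}-a^i\|^2)^{1/2}$, it follows that
$$\mathbb E[a^l\cdot t^l]=\sum_{k<l}\mathbb E\big[(a^l-a^k)\cdot t^{l,k}\big]\le\sum_{k<l}\sum_{i=k}^{l-1}f_i\,2^{k-l}d_l\le\sum_{i<l}2^{i+1-l}f_i\,d_l .$$
By Young's convolution inequality,
$$\sum_l\mathbb E[a^l\cdot t^l]\le2\sqrt6\,\Big(\sum_if_i^2\Big)^{1/2}\le5(\sqrt8+Q),\qquad\text{where }Q^2=\sum_l\mathbb E\|p^l\|^2 .$$
Taking expectations in (6), we find $\frac2N\sum_l\mathbb E\Theta_l\le10+10\sqrt8+10Q-Q^2\le64$. Thus
$$\sum_l\mathbb E\,\Theta_l\le32N. \tag{7}$$

**Step 4: the error at a sample point.** Assume $\mathcal E$ and fix $z=z_j$. Put $m_l(z)=\min\{|p^l\cdot z|,\gamma_l/2\}$. Let $k$ be the first $l<K$ with $|p^l\cdot z|>\gamma_l/2$, and let $k=K$ if there is none. Write $\widetilde h$ for the predictor before its outer clipping.

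By (5), the increment in each round $l<k$ satisfies $|(u^{l+1}-u^l)\cdot z|\le3\gamma_l/2$, so it is not clipped. If $k=K$, then $\widetilde h(z)=u^K\cdot z$. If $k<K$, then $|\widetilde h(z)-u^k\cdot z|\le\sum_{l\ge k}2\gamma_l\le4\gamma_k$. In both cases,
$$u^k-P_Kw=\sum_{l<k}(t^l-p^l)+J^k+(P_K-P_k)\zeta .$$
For $k<K$, the last two terms contribute at most $\gamma_k$ at $z$, and $5\gamma_k=10m_k(z)$. The outer clipping cannot increase the error. Therefore
$$|h(z)-w\cdot z|\le10\sum_{l<K}m_l(z)+\sum_{l<K}|t^l\cdot z|+|J^K\cdot z|+|(w-P_Kw)\cdot z| . \tag{8}$$

We square (8), apply Cauchy–Schwarz to each sum, and average over the sample. The four terms are bounded as follows.

- On $\mathcal E$, Lemma 4 gives $\sum_jm_l(z_j)^2\le\Theta_l$. By (7), the first term contributes at most $CKN/n$.
- By (4), $\sum_l\mathbb E\|t^l\|^2_{\widehat\Sigma}\le8\widehat\rho$. The second term contributes at most $CK\widehat\rho$.
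- The third term contributes at most $C4^{-K}\le C/n$.
- The vector $w-P_Kw$ lies in the spectral subspace of $G$ for $[0,1)$. For a unit vector $e$ in this subspace, $ee^\top$ is feasible in (1). The last term therefore contributes at most $C\widehat\rho$.

The squared error never exceeds $4$, so the two excluded events contribute at most $8/n$. Also, $\mathbb EN\le N_0+3n\widehat\rho+C\log n/\varepsilon$. Removing the conditioning on $N$, we obtain, for every $T$,
$$\mathbb E\,\frac1n\sum_j(h(z_j)-w\cdot z_j)^2\le C\log n\left(\widehat\rho+\frac{\log n\sqrt{\log(1/\delta)}}{\varepsilon n}\right). \tag{9}$$

### B.4 Accuracy on the target distribution

Let $h^{(j)}$ be the output when $z_j$ is replaced by an independent copy. Since the squared error lies in $[0,4]$, privacy gives
$$\mathbb E\,\mathrm{Err}(h)=\mathbb E(h^{(j)}(z_j)-w\cdot z_j)^2\le e^\varepsilon\,\mathbb E(h(z_j)-w\cdot z_j)^2+4\delta .$$
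Average over $j$ and apply (9). Lemma 3 and the bound $\widehat\rho\le1$ give $\mathbb E\widehat\rho\le\frac32\rho(\Sigma)+C\log n/n$. Lemma 1 now completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Projecting a predictor onto the closed convex set $\mathcal H$ in $L_2(\mathcal P)$ does not increase its error. Thus $R^*$ is unchanged if we restrict to estimators with values in $\mathbb B$. In particular, it depends only on $\Sigma$, and
$$\Sigma'\preceq a\Sigma+\alpha I\quad\Longrightarrow\quad R^*(\Sigma')\le aR^*(\Sigma)+4\alpha . \tag{10}$$

Let $k_0=\big(\kappa n\log(1/\delta)/(\varepsilon^2\log n)\big)^{1/3}$. If $k_0\notin[1,n/4]$, the claimed additive term is at least a constant, and the zero predictor suffices. Otherwise, split $T$ into $k=\lceil k_0\rceil$ disjoint blocks of size $n'=\lfloor n/k\rfloor\ge2$, with second-moment matrices $\widehat\Sigma_i$.

For each block, apply to $y$ a $\mathbb B$-valued estimator whose worst-case risk for $\widehat\Sigma_i$ is at most $R^*(\widehat\Sigma_i)+1/n$. Call the result $\widehat w_i$. By (10), these estimators can be selected from a finite list. Return the linear predictor with weight vector
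$$\frac1k\sum_i\widehat w_i+\mathcal N(0,s^2I),\qquad s=\frac{C\sqrt{\log(1/\delta)}}{k\varepsilon}.$$
The average has sensitivity $2/k$, so the output is $(\varepsilon,\delta)$-differentially private.

Apply Lemma 3 to block $i$ with parameter $\kappa/3$, so that $\alpha\le Ck\log n/(\kappa n)$. Since $T$ is independent of $y$, (10) gives
$$\mathbb E\|\widehat w_i-w\|_\Sigma^2\le\frac{(1+\kappa/3)R^*(\Sigma)+8\alpha+1/n}{1-\kappa/3}+\frac4{n'}\le(1+\kappa)R^*(\Sigma)+\frac{Ck\log n}{\kappa n}.$$
By convexity, the same bound holds for the average. The noise adds $s^2\,\mathrm{Tr}\,\Sigma\le s^2$. Substituting the value of $k$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3

In each case we draw $(w,\mathcal P)$ from a prior. We bound $R^*(\mathcal P)$ from above for every $\mathcal P$ in the support, and we bound the average error of a private algorithm from below.

For items 1–3, take $\sigma=1$ and let the source consist of $s$ copies of each coordinate vector of $\mathbb R^d$. A sufficient statistic is $\bar y=w+g/\sqrt s$ with $g\sim\mathcal N(0,I_d)$. For a unit vector $e$, the estimator $(\bar y\cdot e)e$ shows that
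$$\Sigma\preceq\lambda ee^\top+\lambda'I\quad\Longrightarrow\quad R^*\le\lambda/s+2\lambda'. \tag{11}$$

### D.1 Item 1

Set $s=\lceil128A\rceil$, $a^2=1/(48s)$, $d=32s/a^2$ and $p=1/(16\varepsilon n)$. Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$. To sample from $\mathcal Q_w$, draw a uniform sign $\varsigma$, and then draw $z\in\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $\varsigma aw$.

Let $\mathcal P$ draw from $\mathcal Q_w$ with probability $p$ and return $0$ otherwise. Then $\Sigma\preceq p(a^2ww^\top+I/d)$, so (11) gives $R^*\le2pa^2/s$.

Consider a fresh pair $(\varsigma,z)$ from $\mathcal Q_w$. Given $(\bar y,\varsigma)$, the coordinates of $\sqrt d\,z$ are independent signs with means $\varsigma a\omega_i$, where $\omega_i=\tanh(s\bar y_i/\sqrt d)$. Since $d\ge s$, we have $\mathbb E\omega_i^2\le2s/d$.

For $|t|\le1/2$, the relative entropy between signs with means $t$ and $-t$ is at most $3t^2$. The two conditional laws of $(\bar y,z)$ given $\varsigma$ thus have relative entropy at most $6a^2s=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence the output $h_0$ on the all-zero sample satisfies $\mathbb P[\varsigma h_0(z)\le0]\ge3/8$.

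Changing one record changes the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. The true sample has $np$ nonzero records on average. The true output therefore satisfies $\mathbb P[\varsigma h(z)\le0]\ge3/8-2\varepsilon np=1/4$.

By Chebyshev's inequality, $\mathbb P[\varsigma\,w\cdot z<a/2]\le4/(a^2d)\le1/8$. So $|h(z)-w\cdot z|\ge a/2$ with probability at least $1/8$, and $\mathbb E\,\mathrm{Err}(h)\ge pa^2/32$. It follows that $\tau\ge pa^2/64\ge c/(A\varepsilon n)$. ∎

### D.2 A correlation bound

**Lemma 5.** *Let $v(z)\in\mathbb R^d$ be $(\varepsilon,\delta)$-differentially private in a random record $z$, with $\|v\|\le V$. Let $\phi(z)$ have mean zero, covariance at most $I$, and norm at most $2\sqrt d$. Then*
$$\mathbb E[v(z)\cdot\phi(z)]\le2\varepsilon V+4\delta V\sqrt d .$$

*Proof.* Let $Y=v(z)\cdot\phi(z)$ and $Y'=v(z')\cdot\phi(z)$, where $z'$ is an independent copy of $z$. Both are bounded by $2V\sqrt d$ in absolute value, and $\mathbb EY'_+=\mathbb EY'_-\le V/2$. Privacy gives
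$$\mathbb EY_+\le e^\varepsilon\,\mathbb EY'_++2\delta V\sqrt d,\qquad \mathbb EY_-\ge e^{-\varepsilon}\,\mathbb EY'_--2\delta V\sqrt d.$$
Subtract, and use $\sinh\varepsilon\le2\varepsilon$. ∎

### D.3 Items 2 and 3

Draw $\mu$ uniformly from $[-1,1]^d$ and set $w=\mu/\sqrt d$. Let $\mathcal Q_\mu$ be the law of $\zeta/\sqrt d$, where $\zeta\in\{\pm1\}^d$ has independent coordinates and mean $\mu$. Let $\mathcal P=(1-p)\mathcal Q_0+p\mathcal Q_\mu$, with $p\le1/2$ and $d\ge s/p$. Then
$$p\,ww^\top+\frac I{2d}\preceq\Sigma\preceq p\,ww^\top+\frac Id,\qquad R^*\le\frac{3p}s . \tag{12}$$

Let $v$ be a private output with $\|v\|\le V$. Condition on the set $\mathcal I$ of records drawn from $\mathcal Q_\mu$, and let $F_i(\mu)=\mathbb E[v_i\mid\mu,\mathcal I]$. Integration by parts gives $2\,\mathbb E[\mu_iF_i]=\mathbb E[(1-\mu_i^2)\,\partial_iF_i]$.

With respect to $\mu_i$, the score of a record $j\in\mathcal I$ is $(\zeta_{ji}-\mu_i)/(1-\mu_i^2)$, and the score of $\bar y$ is $\sqrt{s/d}\,g_i$. Summing over $i$,
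$$2\,\mathbb E[v\cdot\mu]=\mathbb E\sum_{j\in\mathcal I}v\cdot(\zeta_j-\mu)+\sqrt{s/d}\ \mathbb E\sum_i(1-\mu_i^2)v_ig_i .$$
The last term is at most $V\sqrt s$. Apply Lemma 5 to each $j\in\mathcal I$, conditionally on $\mu$, $\bar y$ and the other records. Since $\mathbb E|\mathcal I|=np$ and $n\delta\le1$, we obtain
$$\mathbb E[v\cdot w]\le\frac V{\sqrt d}\big(p\varepsilon n+\sqrt s\big)+2pV. \tag{13}$$
Recall that $\mathbb E\|w\|^2=1/3$. If the right side of (13) is at most $1/6$, Jensen's inequality gives
$$p\,\mathbb E\big((v-w)\cdot w\big)^2\ge p/36 . \tag{14}$$

*Item 3.* Take $V=1$, $p=1/24$, $s=\lceil216A\rceil$ and $d=\lceil144(\varepsilon n+\sqrt s)^2\rceil$. The right side of (13) is at most $1/6$. By (12) and (14), $\tau\ge p/36-3Ap/s\ge p/72$.

*Item 2.* Take
$$c_0=10^{-3},\qquad p=c_0(\varepsilon n)^{-2/3},\qquad s=\lfloor(\varepsilon n)^{2/3}\rfloor,\qquad d=\lceil s/p\rceil,\qquad V=\sqrt{8pd}\ge2.$$
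Let $\widehat w$ be the weight vector returned by the algorithm. Set $v=\widehat w$ if $\|\widehat w\|\le V$, and $v=0$ otherwise. In the second case, (12) gives $\mathrm{Err}\ge V^2/(8d)=p$. In both cases, therefore, $\mathrm{Err}\ge p((v-w)\cdot w)^2$.

The right side of (13) is at most $\sqrt8\,c_0^{3/2}+\sqrt{8c_0}+8c_0<1/6$. Hence $\tau\ge p/72$ whenever $A\le s/216$. ∎

### D.4 Item 4

The target has $D$ clusters. The source reveals the labels of all clusters, masked by the locations of a few of them. Removing the mask is a $D$-dimensional estimation problem in which only a small fraction of the private records are informative.

**The model.** Let $s=\lceil C_1A^2\rceil$ and $D=\lceil C_1s^3(\varepsilon n)^{2/3}\rceil$ for a large constant $C_1$. On the torus $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$, define
$$\Delta(t,t')=\frac1D\sum_{i=1}^D\big(1-\cos(t_i-t'_i)\big),\qquad k(t,t')=\big(1-\Delta(t,t')/2\big)^{2s}.$$
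The function $\sqrt\Delta$ is a metric. As a function of $\Delta$, the kernel $k$ is $s$-Lipschitz and at most $e^{-s\Delta}$. It is a polynomial kernel in the sines and cosines of the coordinates, so $k(t,t')=\varphi(t)\cdot\varphi(t')$ for a finite-dimensional feature map $\varphi$ of norm one.

The inputs are $e_i\otimes\varphi(t)$ for $i\in[D]$ and $t\in\mathbb T^D$. We abbreviate them as $(i,t)$. The parameters are $a,\theta_1,\dots,\theta_D\in\mathbb T^D$, and
$$w=D^{-1/2}\sum_i\cos(a_i)\,e_i\otimes\varphi(\theta_i).$$
Thus $\|w\|\le1$, and the true value at $(i,t)$ is $D^{-1/2}\cos(a_i)\,k(t,\theta_i)$. The public observation consists of:

- a list $\mathcal K$ of $s^3$ independent uniform indices in $[D]$, together with the coordinates in $\mathcal K$ of every $\theta_i$;
- a list $\mathcal J$ of $s$ independent uniform indices in $[D]$, together with $y_j=\theta_j+a$ for $j\in\mathcal J$.

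Under $\mathcal P_\theta$, the index $i$ is uniform and $t=\theta_i+\xi$. The coordinates of $\xi$ are independent, with density proportional to $e^{s\cos(\cdot)}$. We have $\mathbb E\Delta(t,\theta_i)\le C/s$. By Jensen's inequality, $\mathbb E\,k(t,\theta_i)^2\ge c$.

**The benchmark.** We show that $R^*(\mathcal P_\theta)\le C/(D\sqrt s)$. The estimator knows $\theta$, while the true parameters $(a,\theta')$ are arbitrary.

For any fixed $t$ and $i$, averaging over $\mathcal K$ estimates $\Delta(t,\theta'_i)$ with mean squared error at most $s^{-3}$. This gives an estimate $\widehat k$ of $k=k(t,\theta'_i)$ with mean squared error at most $1/s$.

Put $\Delta_i=\Delta(\theta_i,\theta_i')$. Choose $j^*\in\mathcal J$ with the smallest estimated value of $\Delta_j$, and set $\widehat a=y_{j^*}-\theta_{j^*}$. Then
$$\frac1D\sum_i(\cos\widehat a_i-\cos a_i)^2\le2\Delta_{j^*},\qquad\mathbb E\Delta_{j^*}\le\mathbb E\min_{j\in\mathcal J}\Delta_j+\frac2s .$$
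Predict $D^{-1/2}\cos(\widehat a_i)\,\widehat k$ at $(i,t)$. The squared error is at most
$$\frac2D\Big[(\widehat k-k)^2+k^2(\cos\widehat a_i-\cos a_i)^2\Big].$$
It remains to show that the second term in brackets has mean $O(s^{-1/2})$. There are two cases.

- Suppose that at least an $s^{-1/2}$ fraction of the indices have $\Delta_i\le s^{-1/2}$. Then $\mathbb E\min_{j\in\mathcal J}\Delta_j\le s^{-1/2}+2e^{-\sqrt s}$. This suffices, since $k\le1$.
- Otherwise, consider an index with $\Delta_i>s^{-1/2}$. We have $\Delta(t,\theta'_i)\ge\Delta_i/2-\Delta(t,\theta_i)$. By Markov's inequality, this is at least $s^{-1/2}/4$ except with probability $Cs^{-1/2}$. Averaging over all indices gives $\mathbb Ek^2\le Cs^{-1/2}$, which also suffices.

**The private error.** Draw $a,\theta_1,\dots,\theta_D$ independently and uniformly, and take $\mathcal P=\mathcal P_\theta$. Let $\mathcal G=[D]\setminus(\mathcal J\cup\mathcal K)$, so that $|\mathcal G|\ge D/2$.

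Condition on $\mathcal J$, $\mathcal K$, $(y_j)_{j\in\mathcal J}$, $(\theta_i)_{i\notin\mathcal J}$, $(a_i)_{i\notin\mathcal G}$, and the cluster indices of the records. This fixes the public observation. The coordinates $(a_i)_{i\in\mathcal G}$ remain independent and uniform.

Only the records from clusters $j\in\mathcal J$ depend on these coordinates, through $t=y_j-a+\xi$. Call this set of records $\mathcal I$. We have $\mathbb E|\mathcal I|\le ns/D$.

For $i\in\mathcal G$, project $\sqrt D\,h(i,\cdot)$ onto the span of $k(\cdot,\theta_i)$, in $L_2$ of the $i$th cluster. Let $v_i$ be the resulting coefficient, clipped to $[-1,1]$. Under our conditioning, $v$ is a post-processing of $h$, and $\|v\|\le\sqrt D$. Moreover,
$$\mathbb E\,\mathrm{Err}(h)\ge\frac c{D^2}\,\mathbb E\sum_{i\in\mathcal G}(v_i-\cos a_i)^2\ge\frac c{D^2}\Big(\frac D4-2\,\mathbb E\sum_{i\in\mathcal G}v_i\cos a_i\Big).$$
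The score of a record $r\in\mathcal I$ with respect to $a_i$ is $-s\sin\xi_{ri}$. We integrate by parts on the circle and then apply Lemma 5, conditionally on $a$ and the other records. This gives
$$\mathbb E\sum_{i\in\mathcal G}v_i\cos a_i=s\,\mathbb E\sum_{r\in\mathcal I}\sum_{i\in\mathcal G}v_i\sin(a_i)\sin(\xi_{ri})\le\frac{ns^2}D\big(2\varepsilon\sqrt D+4\delta D\big)\le\frac D{16},$$
where the last inequality follows from $n\delta\le1$ and the choice of $D$. Hence $\mathbb E\,\mathrm{Err}(h)\ge c/D$. For $C_1$ large enough,
$$\tau\ge\frac cD-\frac{CA}{D\sqrt s}\ge\frac c{2D}.$$
Since $D=O(A^6(\varepsilon n)^{2/3})$, this proves item 4. ∎
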